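# REAL TIME CLUSTERING WITH TRIANGULAR POTENTIALS IS POLYLOGARITHMICALLY COMPETITIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*An investor who groups $n$ assets into clusters must commit to today's clustering before seeing tomorrow's data, and pays for every revision. We ask how much is lost in comparison with the best sequence of clusterings in hindsight. For the dynamic version of the triangular potential model of Pacchiano and Williams, we give a randomised polynomial time algorithm which loses only a factor $O(\log^{10} n)$. The pairwise evidence may be arbitrary, and the factor is independent of the number of dates, the number of clusters and the size of the weights. Revisions may be charged per series moved, per pair whose relation changes, or at any rate in between. Deterministic algorithms lose a factor $n$. Under fragmentation-coagulation transitions every real time algorithm loses a factor $\Omega(\sqrt n)$.*

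## KEYWORDS

*Correlation Clustering, Triangular Potentials, Hidden Markov Models, Competitive Analysis, Matrix Entropy*

## 1. INTRODUCTION

One way to diversify a portfolio without inverting a covariance matrix is to group similar investments and weight the groups. Pacchiano and Williams [1] proposed to find the groups with a graphical model. It has a binary variable for each pair of series, and its *triangular potentials* force these variables to describe an equivalence relation. Their goal was a clustering which follows the data in real time, and they met two obstacles. Clusterings recomputed at each date were unstable, and finding the most probable (MAP) clustering at even one date is NP-hard. They suggested a Hidden Markov Model as a remedy for instability and implemented it for three series.

This leaves a basic question. The MAP path of such a model is hard to compute, and it also depends on data which have not yet arrived. Can an efficient algorithm, committing itself date by date, do nearly as well?

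At a single date the problem is weighted correlation clustering [2], which has an $O(\log n)$-approximation [3, 4]. Adding a penalty for change gives an objective of the kind used in evolutionary clustering [5]. The only general real time guarantee we know for it treats every clustering as a state of a metrical task system [6]. This gives a competitive ratio $O(n^2\log^2 n)$ in exponential time. Work on online and dynamic correlation clustering [7–10] concerns unweighted or metric instances and compares with a static optimum. Clustering with moving centres is studied in [11].

The closest earlier work is on dynamic balanced graph partitioning [12], where vertices pay to move but capacities take the place of negative evidence. Polylogarithmic ratios were obtained there for ring demands [13] and for demands admitting a perfect partition [14], while the bounds of [12, 15] for general demands are polynomial.

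Our contribution is a polynomial time algorithm with ratio $O(\log^{10}n)$ for arbitrary evidence (Theorem 1). It maintains a fractional *forecast* of the optimal path. Rounding a forecast directly would pay for its total variation, whereas entropy arguments control only its quadratic variation. Our main step is to follow the forecast with Lipschitz functions whose total variation can be charged to that quadratic variation. A second step handles the fact that the price of moving a series depends on the size of its cluster, which for the optimal path is unknown.

We borrow several tools: regularisation in competitive analysis [6, 16], matrix entropy [17], the dyadic decomposition of time [18], Bourgain's embedding [19, 20], convex clustering [21] and an $\ell_1$ contraction argument in the style of [22].

Section 2 specifies the problem. Section 3 constructs the Lipschitz functions and Section 4 builds the algorithm from them. Section 5 proves the main theorem and three lower bounds, and Section 6 concludes.

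## 2. PROBLEM SPECIFICATION

A *clustering* is a partition of the set $V=[n]$ of series. We write $u\sim v$ if $u$ and $v$ share a cluster, and $x_+=\max(x,0)$.

**Definition 1** *Evidence.*

At each date $k$ we receive a real weight $w^k_{uv}$ for every pair. The *disagreement* of a clustering $C$ is
$$\mathrm{dis}_k(C)=\sum_{u<v}\Big((w^k_{uv})_+\,1[u\not\sim v]+(-w^k_{uv})_+\,1[u\sim v]\Big).$$

**Definition 2** *Switching cost.*

Let $\omega$ be nondecreasing on the positive integers, with $\omega(1)=1$ and $\omega(2s)\le2\omega(s)$. A *move* takes one series to another cluster, possibly a new one. It costs $\omega(\max(a,b))$, where $a$ and $b$ are the sizes of the clusters left and joined, both counting that series. The metric $D_\omega(C,C')$ is the least cost of a sequence of moves from $C$ to $C'$.

**Definition 3** *Real time clustering.*

Given $C^0$, the cost of a path $C^1,C^2,\dots$ is
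$$\sum_k \Big(\mathrm{dis}_k(C^k)+D_\omega(C^{k-1},C^k)\Big). \tag{1}$$
Its minimum is $\mathrm{OPT}$. A *real time* algorithm chooses $C^k$ knowing only $w^1,\dots,w^k$. It has *ratio* $\rho$ if, for every evidence sequence fixed in advance, its expected cost is at most $\rho\,\mathrm{OPT}$ plus a term independent of the sequence.

The choice $\omega\equiv1$ counts the series moved. The choice $\omega(s)=s$ corresponds to the variables of [1].

**Observation 1** *For $\omega(s)=s$, the distance $D_\omega(C,C')$ is within a factor 2 of the number of pairs on which $C$ and $C'$ differ.*

*Proof.* A move changes $a+b-2\le 2\max(a,b)$ pairs. Conversely, pass from $C$ to $C'$ through their common refinement. Dividing a cluster of size $s$ into parts, the largest of size $s'$, costs at most $s(s-s')$ and separates at least $s(s-s')/2$ pairs. Merging is symmetric. ∎

Suppose each pair variable $C_{uv}$ follows a two-state chain with flip probability $\pi<\frac12$, and impose the triangular potentials at every date. Let $w^k_{uv}$ be the log-likelihood ratio of the observed similarity, divided by $\lambda=\ln((1-\pi)/\pi)$. Up to an additive constant, the negative log-posterior of a path is $\lambda$ times the sum of its disagreements and its number of pair flips. By Observation 1 this sum is within a factor 2 of (1).

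We write $L=\log_2n$, and all implied constants are absolute. We may assume that $n$ exceeds a large constant, by adding series about which there is never any evidence.

## 3. STABLE LIPSCHITZ FUNCTIONS

### 3.1. A lazy minimiser

Call $(d,p)$ *admissible* if $d\le2$ is a metric on $V$ and $p:V\to[-1,1]$ is 1-Lipschitz for $d$. Put
$$J=\lceil3L\rceil,\qquad \tau_j=2^{-j},\qquad \xi=1/(nJ),\qquad \kappa=\ln(4nJ^2).$$
A parameter $1\le\Lambda=O(L^2)$ is fixed in Section 3.3. For $f\in\mathbb R^V$ define the *flows* and the *energy*
$$\varphi^j_{uv}=\xi\exp\Big(\frac{f_u-f_v-j\,d(u,v)}{\tau_j}\Big),\qquad E(f;d,p)=\Lambda\|f-p\|_2^2+\sum_{j=1}^J\sum_{(u,v)\in V^2}\tau_j\varphi^j_{uv}.$$
Given an *anchor* $a\in\mathbb R^V$, let
$$\Psi(a;d,p)=\min_f\ \|f-a\|_1+E(f;d,p).$$
The minimiser is unique, and we call it the *lazy minimiser*. At it, put
$$\sigma_v=2\Lambda(f_v-p_v),\qquad \mathrm{Out}(v)=\sum_{j,u}\varphi^j_{vu},\qquad \mathrm{In}(v)=\sum_{j,u}\varphi^j_{uv}.$$
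Optimality gives
$$|\sigma_v+\mathrm{Out}(v)-\mathrm{In}(v)|\le1. \tag{2}$$

Equation (2) controls only the net flow at a series. Because the permitted slope $j$ grows at finer scales, the gross flow is also small.

**Lemma 1** *For every anchor and admissible pair, the lazy minimiser satisfies, for all $u,v$:*

1. $|\sigma_v|\le2$, *so* $|f_v-p_v|\le1/\Lambda$;
2. $\mathrm{Out}(v),\mathrm{In}(v)\le4J$;
3. $|f_u-f_v|\le(J+\kappa)\max(d(u,v),n^{-3})$;
4. $\sum_{j,x}(\varphi^j_{xv}+\varphi^j_{vx})(1+d(x,v)/\tau_j)=O(L^2)$.

*Proof.* Let $v$ maximise $f-p$. Then $f_u-f_v\le p_u-p_v\le d(u,v)$ for all $u$. So every flow into $v$ is at most $\xi$, and $\mathrm{In}(v)\le1$. By (2), $\sigma_v\le2$. The minimum is symmetric, which proves part 1. In particular $|\mathrm{Out}-\mathrm{In}|\le3$ everywhere.

Let $\mathrm{Out}_j$ and $\mathrm{In}_j$ count only scales up to $j$. Let $F_j$ be the largest value of either, with $F_0=0$. Suppose $v$ maximises $\mathrm{Out}_j$. If $f_u-f_v>j\,d(u,v)$ for some $u$, the triangle inequality gives $\varphi^{j'}_{ux}>\varphi^{j'}_{vx}$ for all $x$ and all $j'\le j$, a contradiction. Hence every flow into $v$ at a scale $\ge j$ is at most $\xi$, and
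$$\mathrm{Out}_j(v)\le \mathrm{In}(v)+3\le \mathrm{In}_{j-1}(v)+4.$$
The same argument applies to $\mathrm{In}_j$. Thus $F_j\le F_{j-1}+4$, which proves part 2.

Each flow is therefore at most $4J$, that is,
$$f_u-f_v\le j\,d(u,v)+\kappa\tau_j. \tag{3}$$
Taking $j=J$ proves part 3. Put $y=d(u,v)/\tau_j$. For $j\ge2$, inequality (3) at scale $j-1$ gives $\varphi^j_{uv}\le\xi e^{2\kappa-y}$, and so $y\varphi^j_{uv}\le2\kappa\varphi^j_{uv}+\xi$. The last inequality also holds for $j=1$, where $y\le4$. Summing it proves part 4. ∎

Now take two admissible pairs $(d,p)$ and $(d',p')$ with the same anchor, and use primes for the second. Collect the flows and the $\sigma_v$ into a vector $y=(\varphi,\sigma)$. Define $s$ by
$$s^j_{uv}=j\,(d-d')(u,v),\qquad s_v=p_v-p'_v.$$
By the envelope theorem $\Psi$ is differentiable in $(d,p)$, and $\langle y,s\rangle$ is the first order term of $\Psi'-\Psi$.

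**Lemma 2** *We have $\Psi'-\Psi\le\langle y',s\rangle$. If $|\sqrt{d(u,v)}-\sqrt{d'(u,v)}|\le r_u+r_v$ for all $u,v$, then also*
$$\langle y'-y,s\rangle\le2\Lambda\|p-p'\|_2^2+O(L^4)\|r\|_2^2.$$

*Proof.* The energy is a separable convex function of the coordinates $z^j_{uv}=f_u-f_v-j\,d(u,v)$ and $z_v=f_v-p_v$, with gradient $y$. We have $z'-z=Z(f'-f)+s$ for a fixed linear map $Z$. Optimality says that $-Z^{\top}y$ is a subgradient of $\|\cdot-a\|_1$ at $f$, and likewise with primes. Convexity gives
$$\Psi'-\Psi\le-\langle y',Z(f'-f)\rangle+\langle y',z'-z\rangle=\langle y',s\rangle,$$
and monotonicity of subgradients gives
$$\langle y'-y,z'-z\rangle\le\langle y'-y,s\rangle. \tag{4}$$

In a coordinate $v$ we have $(\sigma'-\sigma)s\le\frac12(\sigma'-\sigma)(z'-z)+\Lambda s^2$. In a flow coordinate,
$$(\varphi'-\varphi)(z'-z)=\tau(\varphi'-\varphi)\ln\frac{\varphi'}{\varphi}\ge\frac{2\tau(\varphi'-\varphi)^2}{\varphi+\varphi'}.$$
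The AM–GM inequality and the trivial bound $(\varphi+\varphi')|s|$ then give
$$(\varphi'-\varphi)s\le\tfrac12(\varphi'-\varphi)(z'-z)+(\varphi+\varphi')\min(|s|,s^2/\tau).$$
Summing over coordinates and using (4),
$$\langle y'-y,s\rangle\le2\Lambda\|p-p'\|_2^2+2\sum_{j,u,v}(\varphi+\varphi')\min(|s|,s^2/\tau_j).$$

For one pair put $h=|\sqrt d-\sqrt{d'}|$ and $e=\min(d,d')$, so that $|d-d'|=h(h+2\sqrt e)$. If $h\ge\sqrt e$ then $|d-d'|\le3h^2$. Otherwise $(d-d')^2\le9h^2e$. In both cases
$$\min(|s|,s^2/\tau_j)\le9J^2h^2(1+e/\tau_j).$$
Finally use $h^2\le2r_u^2+2r_v^2$, and apply Lemma 1(4) to both minimisers. ∎

### 3.2. An entropy which pays for the second order term

Let $T=2^m-1$, where $m$ is least with $T\ge n^6$. Consider the set $P$ consisting of a copy $v_t$ of each series $v$ for each $0\le t\le T$, together with one extra point $\bot$. Put $N=|P|$.

Let $\mathcal M$ be the convex set of positive semidefinite $P\times P$ matrices $X$ with unit diagonal and nonnegative entries, for which $\delta(x,y)=1-X_{xy}$ satisfies the triangle inequality. Every labelling $h$ of $P$ gives a member $X_{xy}=1[h(x)=h(y)]$.

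Put $\eta=n^{-8}$ and $\zeta=(m+1)\eta$. Each $X$ defines metrics on $V$ by
$$d_t(u,v)=\delta(u_t,v_t)+\zeta\qquad(u\ne v).$$

Write $t[l]=2^l\lfloor t/2^l\rfloor$. Let $B_t$ have rows indexed by $(v,l)$ with $0\le l\le m$. For $l<m$ the row is $e_{v_{t[l]}}-e_{v_{t[l+1]}}$, and for $l=m$ it is $e_{v_0}$. The rows belonging to $v$ sum to $e_{v_t}$. Define
$$M_t=B_tXB_t^{\top}+\eta I,\qquad S_t(X)=-\operatorname{tr}(M_t\ln M_t),$$
$$Q_t(X',X)=S_t(X)+\langle\nabla S_t(X),X'-X\rangle-S_t(X').$$
The matrices $B_{t-1}$ and $B_t$ differ only in rows with $2^l\mid t$. Let $c_t(X)$ be the sum of the diagonal entries of $M_{t-1}$ and $M_t$ in those rows. It is an affine function of $X$.

**Lemma 3** *Let $X,X'\in\mathcal M$.*

1. *There is $r\in\mathbb R^V$ with $|\sqrt{d_t(u,v)}-\sqrt{d'_t(u,v)}|\le r_u+r_v$ for all $u,v$, and $\|r\|_2^2\le(m+1)Q_t(X',X)$.*
2. $|S_t|=O(nL^2)$, $\ |S_t-S_{t-1}|\le O(L)\,c_t$, *and* $\sum_v\delta(v_{t-1},v_t)\le c_t$.
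3. *If $X$ comes from a labelling $h$, then $\sum_tc_t(X)\le 1+4m\,\#\{(v,t):h(v_t)\ne h(v_{t-1})\}$.*

*Proof.* Let $M_t$ and $M'_t$ have orthonormal eigenpairs $(\lambda_a,x_a)$ and $(\lambda'_b,x'_b)$. Then
$$Q_t=\sum_{a,b}\langle x_a,x'_b\rangle^2\Big(\lambda'_b\ln\frac{\lambda'_b}{\lambda_a}-\lambda'_b+\lambda_a\Big)\ge\sum_{a,b}\langle x_a,x'_b\rangle^2\big(\sqrt{\lambda'_b}-\sqrt{\lambda_a}\big)^2=\big\|\sqrt{M'_t}-\sqrt{M_t}\big\|_F^2.$$
Let $y_v$ be the sum of the $m+1$ columns of $\sqrt{M_t}$ belonging to $v$. Then $\|y_u-y_v\|^2=2d_t(u,v)$. Part 1 follows with $r_v=\|y_v-y'_v\|$, by the triangle and Cauchy–Schwarz inequalities.

Every principal submatrix of $M_t$ has its eigenvalues in $[\eta,3n(m+1)]$. On this interval $x\ln x$ is $O(L)$-Lipschitz and $|x\ln x|\le O(L)x$. This bounds $|S_t|$. By eigenvalue interlacing, deleting one row and column changes the entropy by at most $O(L)$ times the deleted diagonal entry. Deleting the rows and columns with $2^l\mid t$ makes $M_{t-1}$ and $M_t$ equal, which gives the second bound. The rows deleted for $v$ form a path from $v_{t-1}$ to $v_t$, and the triangle inequality gives the third.

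For fixed $l<m$, the nonzero rows correspond to the intervals $[2a2^l,(2a+1)2^l]$, which do not overlap. Each is counted at most twice in $\sum_t c_t$. It contributes 2 if the labels at its ends differ, and 0 otherwise. The terms $\eta$ contribute at most $2\eta nmT\le1$ in total. ∎

### 3.3. A concave potential

For $A\subseteq P$ let $\delta(x,A)$ be the distance from $x$ to $A$, with $\delta(x,\varnothing)=1$. Put $G=\lfloor\log_2N\rfloor+1$. We use the following form of Bourgain's argument [19, 20].

**Lemma 4** *There is an explicit distribution $\mu$ on polynomially many subsets of $P$ such that, for every $X\in\mathcal M$ and all $x,y$,*
$$\mathbb E_{A\sim\mu}|\delta(x,A)-\delta(y,A)|\ge\frac{\delta(x,y)}{32G}.$$

*Proof.* Choose $s\in\{0,\dots,G-1\}$ uniformly. Put points in $A$ pairwise independently with probability $2^{-s-3}$, using a random affine map over the field of order $2^{G+3}$.

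Let $\rho_s$ be the least radius at which the closed balls about $x$ and $y$ both have at least $2^s$ points, truncated at $\delta(x,y)/2$. Then $\rho_0=0$ and $\rho_G=\delta(x,y)/2$.

Suppose $\rho_s<\rho_{s+1}$. The open ball of radius $\rho_{s+1}$ about one of the two points has fewer than $2^{s+1}$ points. Choose $2^s$ points within $\rho_s$ of the other; they lie outside this ball. Given $s$, the set $A$ contains exactly one chosen point and misses the ball with probability at least $\frac18(1-\frac38)\ge\frac1{16}$. The two distances then differ by at least $\rho_{s+1}-\rho_s$. Sum over $s$. ∎

Let $\bar\mu$ be the equal mixture of $\mu$ and the point mass at $\{\bot\}$. Fix
$$H=\lfloor L\rfloor,\qquad\Delta=\frac1{6(H+1)},\qquad\Lambda=\frac{256G}{\Delta}.$$
We smooth the distance to $A$ by setting
$$p_{t,A}(v)=-\frac1n\ln\Big(e^{-n}+\sum_{x\in A}e^{-n\delta(v_t,x)}\Big).$$
This is smooth and concave in $X$. It is 1-Lipschitz for $\delta$ as a function of $v_t$, and lies within $\ln(N+1)/n$ of $\delta(v_t,A)$. The pair $(d_t,p_{t,A})$ is admissible.

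Let $\psi(x)=6x-2x^2$, and let $\Gamma$ be a sufficiently large constant multiple of $L^5$. For a family of anchors $a=(a_A)$ define
$$U_t(a;X)=\mathbb E_{A\sim\bar\mu}\Big[\Psi(a_A;d_t,p_{t,A})+\Lambda\sum_v\psi(p_{t,A}(v))\Big]+\Gamma S_t(X).$$

**Lemma 5** *There is $R=O(L^6)$ such that, for all anchors and all $X,X'\in\mathcal M$:*

1. $U_t(a;X')\le U_t(a;X)+\langle\nabla U_t(a;X),X'-X\rangle-L^5Q_t(X',X)$;
2. $U_t(a;X)\le U_{t-1}(a;X)+R\,c_t(X)$;
3. $U_t(a;X)\ge-O(nL^7)$ *and* $U_0(0;X)\le O(nL^7)$.

*Proof.* Apply Lemma 2 with the vector $r$ of Lemma 3(1). The curvature of $\psi$ cancels the term $2\Lambda\|p-p'\|_2^2$. So the expression in square brackets increases by at most
$$\sum_{j,u,v}\varphi^j_{uv}s^j_{uv}+\sum_v\big(\Lambda(6-4p_v)-\sigma_v\big)(p'_v-p_v)+O(L^5)Q_t(X',X).$$
The coefficient of $p'_v-p_v$ is at least $2\Lambda-2\ge0$. Since $p_v$ is concave in $X$, we may replace $p'_v-p_v$ by its linearisation. The first two terms then form the derivative of the bracket in direction $X'-X$. The entropy contributes its own derivative and $-\Gamma Q_t$. This proves part 1.

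For part 2 put $e_v=\delta(v_{t-1},v_t)$. From $t-1$ to $t$, the distance $d(u,v)$ changes by at most $e_u+e_v$, and $p_v$ by at most $e_v$. By the first claim of Lemma 2 and by Lemma 1, the bracket increases by at most $O(J^2+\Lambda)\sum_ve_v$. Now apply Lemma 3(2).

For part 3, note that $\Psi\ge0$, and that choosing $f=p$ shows $\Psi(0;d,p)\le2n$. The other terms are $O(\Lambda n+\Gamma nL^2)$. ∎

## 4. THE CLUSTERING ALGORITHM

### 4.1. Forecasts

A forecast has one matrix $X^*$ for the clustering itself. It also has a matrix $X^i$ for each size class $0\le i\le H$, which describes the clusters of size about $2^i$ and identifies all other series with $\bot$. Superscripts on $\delta$, $d_t$ and $Q_t$ indicate the matrix used. Put
$$\omega_i=\omega(2^i),\qquad\omega_*=1,\qquad W=n\Big(1+\sum_{i=0}^H\omega_i\Big).$$
Then $W=O(n^2)$. Passing through singletons shows that any two clusterings are within distance $4W$.

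**Definition 4** *Forecast.*

A forecast is a tuple $X=(X^*,X^0,\dots,X^H)$ of members of $\mathcal M$ such that, for all $t,u,v$ and $0\le i\le H$,
$$\sum_{i'=0}^H\delta^{i'}(v_t,\bot)=1, \tag{5}$$
$$\delta^i(v_t,\bot)-X^*_{u_tv_t}\le\delta^i(u_t,v_t)\le\delta^*(u_t,v_t), \tag{6}$$
$$\sum_{x\in V}\big(\delta^i(v_t,\bot)-\delta^i(x_t,v_t)\big)_+\le2^{i+1}\delta^i(v_t,\bot). \tag{7}$$

Forecasts form a compact convex set $\mathcal K$. We extend $U_t$ and $c_t$ to $\mathcal K$ by summing over $i\in\{*,0,\dots,H\}$ with weights $\omega_i$. Each matrix has its own family of anchors.

**Lemma 6** *For any clusterings $Y_0,\dots,Y_T$ there is $\hat X\in\mathcal K$ such that $\hat X^*_{u_tv_t}=1[u\sim v\text{ in }Y_t]$ and*
$$\sum_tc_t(\hat X)\le O(L)\Big(W+\sum_tD_\omega(Y_{t-1},Y_t)\Big).$$

*Proof.* Join successive clusterings by cheapest sequences of moves. Give each cluster a permanent name and a *class*, initially $\lfloor\log_2(\text{size})\rfloor$. A new cluster receives a fresh name and class 0. When a cluster of class $i$ reaches size $2^{i\pm1}$, change its class to $i\pm1$. Between moves, a cluster of class $i$ thus has size strictly between $2^{i-1}$ and $2^{i+1}$.

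Let $h^*$ label each series by the name of its cluster. Let $h^i$ use this name if the class is $i$, and $\bot$ otherwise. The point $\bot$ always has label $\bot$. Recording the labels at each $Y_t$ gives matrices satisfying (5)–(7).

Count a change of $h^i$ with weight $\omega_i$. A move into or out of a cluster of class $i$ costs at least $\omega_i/2$. Up to a constant factor, it therefore pays for the label changes of the series moved.

A change of class from $i$ has total weight at most $6\cdot2^i\omega_i$. The first such changes of the initial clusters weigh at most $6W$ altogether. Before any other, the cluster has taken part in at least $2^{i-1}$ moves since it entered class $i$ with size exactly $2^i$. These moves pay for the change, and each move is charged at most twice. Now apply Lemma 3(3) to each matrix. ∎

### 4.2. Training

The forecast is trained on at most $T$ *batches*. Batch $t$ consists of nonnegative weights $\beta^+_{uv},\beta^-_{uv}$ of total at most 1. Its loss is the affine function
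$$\ell_t(X)=\sum_{u<v}\big(\beta^+_{uv}\,d^*_{t-1}(u,v)+\beta^-_{uv}X^*_{u_{t-1}v_{t-1}}\big).$$

**Algorithm 1** *Training.*

Set all anchors $f^{-1}$ to zero. For $t=0,1,\dots$:

1. If $t=0$, let $X_0$ maximise $U_0(0;\cdot)$ over $\mathcal K$. Otherwise receive batch $t$, and let $X_t$ maximise
$$U_t(f^{t-1};X)-\theta_{t-1}(X)-R\,c_t(X)-L^7\ell_t(X).$$
2. Let $f^t=(f^t_{i,A})$ be the lazy minimisers occurring in $U_t(f^{t-1};X_t)$.
3. Let $\theta_t$ be the affine function tangent to $U_t(f^t;\cdot)$ at $X_t$.

The objectives are concave by Lemma 5(1). Put
$$\mathrm{mov}_t=\sum_i\omega_i\,\mathbb E_{A\sim\bar\mu}\|f^t_{i,A}-f^{t-1}_{i,A}\|_1,\qquad q_t=Q^*_{t-1}(X_t,X_{t-1}).$$

**Lemma 7** *For every $T'\le T$ and $\hat X\in\mathcal K$,*
$$\sum_{t=1}^{T'}\big(\mathrm{mov}_t+L^5q_t+L^7\ell_t(X_t)\big)\le\sum_{t=1}^{T'}\big(R\,c_t(\hat X)+L^7\ell_t(\hat X)\big)+O(L^7W).$$

*Proof.* By the triangle inequality, a lazy minimiser remains the minimiser when it is used as the anchor. By the envelope theorem, the tangent to $U_t(f^{t-1};\cdot)$ at $X_t$ is therefore $\theta_t+\mathrm{mov}_t$. First order optimality shows that $X_t$ maximises over $\mathcal K$ the affine function
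$$\theta_t-\theta_{t-1}-Rc_t-L^7\ell_t. \tag{8}$$
Parts 2 and 1 of Lemma 5 give
$$\theta_t(X_t)+\mathrm{mov}_t-Rc_t(X_t)\le U_{t-1}(f^{t-1};X_t)\le\theta_{t-1}(X_t)-L^5q_t.$$
So the value of (8) at $X_t$, and hence at $\hat X$, is at most $-\mathrm{mov}_t-L^5q_t-L^7\ell_t(X_t)$. Sum over $t$, so that the terms $\theta_t(\hat X)$ telescope. By Lemma 5 the end terms satisfy
$$\theta_0(\hat X)\le\theta_0(X_0)\le O(L^7W),\qquad\theta_{T'}(\hat X)\ge U_{T'}(f^{T'};\hat X)\ge-O(L^7W).\qquad∎$$

### 4.3. Prediction

Weights are unbounded, so even a tiny probability of a mistake may be expensive. We remove tiny probabilities by convex clustering. For $f\in\mathbb R^V$ and $\varepsilon=n^{-2}$, let $\bar f$ minimise
$$\tfrac12\|g-f\|_2^2+\varepsilon\sum_{u<v}|g_u-g_v|.$$

**Lemma 8** $\|\bar f-f\|_\infty\le1/n$, $\ |\bar f_u-\bar f_v|\le(|f_u-f_v|-2\varepsilon)_+$, *and* $\|\bar f-\bar f'\|_1\le\|f-f'\|_1$.

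*Proof.* Optimality gives $\bar f_u=f_u-\varepsilon\sum_{x\ne u}s_{ux}$, where $s_{ux}=-s_{xu}$ is a subgradient of $|\cdot|$ at $\bar f_u-\bar f_x$. This proves the first claim. If $\bar f_u>\bar f_v$, then $s_{uv}=1$ and $s_{ux}\ge s_{vx}$ for all other $x$, which proves the second.

Let $F=\{u:\bar f_u>\bar f'_u\}$. For $u\in F$ and $x\notin F$ we have $s_{ux}\ge s'_{ux}$. Summing the optimality conditions over $F$ gives $\sum_F(\bar f-\bar f')\le\sum_F(f-f')$. Exchange $f$ and $f'$ and add. ∎

**Algorithm 2** *Prediction.*

Before the first batch, draw $K=\lceil13\Lambda\ln n\rceil$ independent pairs $(A_s,\alpha_s)$, with $A_s\sim\mu$ and $\alpha_s$ independently uniform on $[-2,2]$. Draw $\alpha_0$ uniformly from $[3\Delta,4\Delta]$. Given $X_t$ and $f^t$, form a clustering $\Pi_t$ as follows.

1. The *code* of $v$ in class $i$ is the string of bits $1[\bar f^t_{i,A_s}(v)>\alpha_s]$, $1\le s\le K$.
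2. Call $v$ *awake* in class $i$ if $\bar f^t_{i,\{\bot\}}(v)>\alpha_0$.
3. Declare *failure* if, in some class $i$, two series with $\delta^i(u_t,v_t)>\Delta$ have the same code. In that case output the components of the graph of pairs with $d^*_t(u,v)\le n^{-3}$.
4. Otherwise label $v$ by the highest class in which it is awake, together with its code in that class. Series with equal labels form a cluster.

**Lemma 9** *Suppose the batches do not depend on the random choices. With distances taken in $X_t$:*

1. *If $d^*_t(u,v)\le n^{-3}$, then $\Pi_t$ never separates $u$ and $v$. Otherwise it does so with probability at most $O(L^5)\,d_t^*(u,v)$.*
2. *If $X^*_{u_tv_t}<\Delta$, then $\Pi_t$ always separates $u$ and $v$.*
3. $\mathbb E\,D_\omega(\Pi_{t-1},\Pi_t)\le O(L^3)\,\mathrm{mov}_t+8Wn^{-10}$.

*Proof.* By Lemmas 1 and 8,
$$|\bar f^t_{i,A}(v)-\delta^i(v_t,A)|\le\frac1\Lambda+\frac{1+\ln(N+1)}n\le\frac2\Lambda\le\Delta.$$
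Hence an awake series has $\delta^i(v_t,\bot)\ge2\Delta$, and a series with $\delta^i(v_t,\bot)>5\Delta$ is awake. By (5) every series is awake in some class, so step 4 is well defined.

If $\delta^i(u_t,v_t)>\Delta$, Lemma 4 shows that each bit distinguishes $u$ from $v$ with probability at least $\frac14(8/\Lambda-4/\Lambda)=1/\Lambda$. A union bound shows that failure has probability at most $n^{-10}$.

By (6), $d^i_t\le d^*_t$. If $d^*_t(u,v)\le n^{-3}$, Lemmas 1(3) and 8 give $\bar f(u)=\bar f(v)$ for all our functions, and step 3 also keeps the pair together. Otherwise $|\bar f(u)-\bar f(v)|\le O(L)d^*_t(u,v)$, and the separation probability is at most
$$(H+1)(K/4+1/\Delta)\,O(L)\,d^*_t(u,v)+n^{-10}.$$
Since $K=O(L^3)$, this proves part 1.

Suppose step 4 puts $u$ and $v$ in a cluster of class $i$. Then $\delta^i(u_t,v_t)\le\Delta$ and $\delta^i(v_t,\bot)\ge2\Delta$. So (6) gives $X^*_{u_tv_t}\ge\Delta$, and (7) shows that the cluster has at most $2^{i+2}$ members. If step 3 puts $u$ and $v$ together, then $X^*_{u_tv_t}\ge1-n^{-2}$. This proves part 2.

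Failure at $t-1$ or $t$ contributes at most $8Wn^{-10}$ to part 3. Otherwise, move every series whose label changes to a singleton, and then move each to its new cluster. Let $i$ be the larger of the old and new classes of such a series. Its two moves cost at most $2\omega(2^{i+2})\le8\omega_i$. Moreover, its code or its awake status *in class $i$* has changed. By Lemma 8, the expected number of series with such a change is at most
$$\frac K4\,\mathbb E_{A\sim\mu}\|f^t_{i,A}-f^{t-1}_{i,A}\|_1+\frac1\Delta\|f^t_{i,\{\bot\}}-f^{t-1}_{i,\{\bot\}}\|_1.$$
Multiply by $8\omega_i$ and sum over $i$. ∎

### 4.4. Arbitrary evidence

While batch $t$ is being collected we hold the clustering $\Pi_{t-1}$. Call positive evidence on a pair *active* if $d^*_{t-1}(u,v)>n^{-3}$ in the forecast $X_{t-1}$. Call negative evidence active if $X^*_{u_{t-1}v_{t-1}}\ge\Delta$ in that forecast. By Lemma 9, inactive evidence costs us nothing.

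**Algorithm 3** *Real time clustering.* At date $k$:

1. Run the deterministic polynomial time $O(\log n)$-approximation for minimising $\mathrm{dis}_k$ [3, 4]. If its answer has disagreement at least $W$, call the date *heavy*, output that answer and skip the remaining steps.
2. Divide $w^k$ into equal *slices*, their number being the least power of two for which each has total absolute weight at most $\frac12$.
3. Process the slices in order, adding the magnitudes of their active positive and negative evidence to $\beta^+$ and $\beta^-$. When the batch weighs at least $\frac12$, pass it to Algorithms 1 and 2 and begin a new batch. After $T$ batches the *phase* is complete, and both algorithms restart.
4. Among the clusterings held during these slices, output one minimising $\mathrm{dis}_k$.

Unfinished batches carry over to the next date. Neither the batches nor the forecasts depend on the random choices.

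## 5. RESULTS AND LIMITATIONS

### 5.1. The competitive ratio

**Theorem 1** *For every $\omega$ as in Definition 2 and every evidence sequence, Algorithm 3 has expected cost at most*
$$O(\log^{10}n)\,\big(\mathrm{OPT}+n\,\omega(n)\log n\big).$$
*It can be implemented in time polynomial in $n$ and $b$ per date, when the weights and the numbers $\omega_i$ are binary fractions of at most $b$ bits.*

*Proof.* We first bound the cost of the clusterings held during the slices of one phase. Compare them with any path which holds a clustering for each slice. Let $\Omega$ be the cost of that path within the phase, its starting point being free.

Let $Y_{t-1}$ be its clustering at the first slice of batch $t$. Extend this sequence constantly to $Y_T$, and take $\hat X$ from Lemma 6. If the path does not move during batch $t$, then $\ell_t(\hat X)$ is at most its disagreement during the batch plus $\zeta$. If it moves, it pays at least 1, while $\ell_t(\hat X)\le1+\zeta$. Thus $\sum_t\ell_t(\hat X)\le\Omega+1$. Lemmas 6 and 7 now give
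$$\sum_t\big(\mathrm{mov}_t+L^5q_t+L^7\ell_t(X_t)\big)\le O(L^7)(\Omega+W). \tag{9}$$
By Lemma 9(3), our expected switching cost in the phase is $O(L^{10})(\Omega+W)$, including the restart.

Next consider disagreement. For a pair in batch $t$, let $d$ and $d'$ be the values of $d^*_{t-1}(u,v)$ in $X_{t-1}$ and $X_t$. Let $x$ and $x'$ be the corresponding entries $X^*_{u_{t-1}v_{t-1}}$. By Lemma 9, our expected disagreement during the batch is at most $O(L^5)e_t$, where
$$e_t=\sum_{u<v}(\beta^+_{uv}\,d+\beta^-_{uv}).$$
Put $h=|\sqrt d-\sqrt{d'}|$. Lemma 3(1) gives $h^2\le O(L)q_t$. For positive evidence we use $d\le2d'+2h^2$. For active negative evidence we have $x\ge\Delta$, so either $x'\ge\Delta/2$ or $h\ge\Delta/6$. Hence $1\le2x'/\Delta+36h^2/\Delta^2$. It follows that $e_t\le O(L)\ell_t(X_t)+O(L^3)q_t$, and (9) yields
$$\sum_te_t\le O(L^5)(\Omega+W). \tag{10}$$
An unfinished batch costs at most 1. The whole phase therefore costs $O(L^{10})(\Omega+W)$ in expectation.

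Since batches contain only active evidence, $e_t\ge n^{-3}/2$. In a complete phase the left side of (10) is at least $n^3/2$, while $W=O(n^2)$. So *every* path pays $\Omega\ge W$ in a complete phase. Summing over phases bounds the expected cost of all slices by $O(L^{10})(\mathrm{OPT}+W)$.

Step 4 does not increase the disagreement, because a minimum is at most an average. By the triangle inequality it does not increase the switching cost. A heavy date adds its disagreement and at most $8W$ for the detour. This total is $O(L)\min_C\mathrm{dis}_k(C)$, which we charge to $\mathrm{OPT}$. Since $W=O(n\omega(n)\log n)$, the cost bound follows.

We turn to the running time. At a date which is not heavy, some fixed clustering has disagreement less than $W$. No complete phase fits inside such a date, so at most $2T$ batches end during it. The identical slices between two batch ends can be handled together.

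Each batch requires polynomially many convex programs of polynomial size, to which we apply the ellipsoid method [23]. The set $\mathcal K$ has a relative interior point with inverse polynomial margin. To obtain it, put $\gamma=H/(H+1)$, take $X^i_{x\bot}=\gamma$ and all other off-diagonal entries of $X^i$ equal to $\gamma^2$, and take the off-diagonal entries of $X^*$ equal to $\frac12$.

Polynomially many bits of precision suffice, for three reasons.

- The lazy minimiser is nonexpansive in its anchor for $\|\cdot\|_\infty$. Otherwise, up to symmetry, $f-f'$ has a maximum exceeding $\|a-a'\|_\infty$ at some $v$. There $\partial_vE$ is strictly larger for $f$ than for $f'$, and the subgradient of the $\ell_1$ term is no smaller, contradicting optimality. Errors in successive anchors thus only add.
- By strong convexity of $E$, the objective of Algorithm 1 has a gradient with Lipschitz constant $2^{\mathrm{poly}(n)}$. We can therefore find a rational $X_t\in\mathcal K$ which maximises (8) to within $1/T$. This adds $O(1)$ to the bound of Lemma 7.
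- We compute $\bar f$ exactly from a rational approximation of $f$ with error $2^{-n}$. Lemma 9(1) and (2) are unaffected, because $(J+\kappa)n^{-3}+2^{1-n}<2\varepsilon$ and the first estimate in their proof has slack. The extra switching cost is $O(1)$ per phase. ∎

By Observation 1, the theorem applies in particular to the dynamic triangular potential model of Section 2.

### 5.2. Theoretical limitations

Section 5.2.1 of [1] proposes a different transition law with two parameters, which we take with the uniform choices described in Section 5.2 of that paper. With probability $p$ a uniformly chosen cluster is split by a uniform bipartition. With probability $q$ a uniformly chosen pair of clusters is merged. Otherwise, or if the operation is impossible, nothing changes. The corresponding switching cost is the negative logarithm of the transition probability.

**Theorem 2** *The following hold regardless of running time.*

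1. *For every $\omega$, deterministic real time algorithms have ratio at least $n$.*
2. *For $\omega\equiv1$, randomised real time algorithms have ratio $\Omega(\log n)$.*
3. *For the fragmentation-coagulation cost with fixed $p,q>0$ and $p+q<1$, randomised real time algorithms have ratio $\Omega(\sqrt n)$.*

*Proof.* The first two arguments adapt adversaries for balanced partitioning [12, 14].

For part 1, consider the $n$ requirements $1\sim2,\ \dots,\ n-1\sim n$ and $1\not\sim n$. Every clustering violates one of them. At each date put unit weight on a requirement which the algorithm currently violates, so that it pays at least 1. For each requirement there is a clustering violating only that one. Over $k$ dates, therefore, $\mathrm{OPT}\le k/n+4W$.

For part 2 we may assume $n=2^r$. At stage $s=1,\dots,r$ the series are divided into dyadic blocks of size $2^s$, and weights of magnitude $n$ demand a bisection of each block. For $s\ge2$, this bisection combines those of the block's two halves in one of the two possible ways, chosen at random.

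The two candidates are $2^{s-1}$ moves apart, and a move changes the partition induced on at most one block. So the algorithm pays at least $n/4$ in expectation at each stage $s\ge2$. With hindsight one moves at once to the final bisection, at cost at most $n$. Repeating the game removes the additive term.

For part 3, let $r=\lfloor\sqrt n\rfloor$. A game has one date without evidence followed by dates $k=1,\dots,r$. At date $k$ choose $v_k\ne1$ uniformly at random. Put weight $-n$ on the pair $\{1,v_k\}$ and weight $+1$ on every other pair containing series 1.

Let $k\ge2$. If the algorithm's cluster of series 1 has at most $n/2$ members at date $k-1$, it pays at least $n/2-1$ at that date. Otherwise the cluster contains $v_k$ with probability at least $1/3$. In that event the algorithm either pays $n$, or splits a cluster of size $s>n/2$ at cost at least $\ln(2^{s-1}-1)$. Its expected cost per game is thus $\Omega(nr)$.

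With hindsight one merges the two current clusters at the date without evidence, splits off $\{v_1,\dots,v_r\}$ at date 1, and then stays put. This costs $O(n+r^2)=O(n)$. Begin with $n$ dates without evidence, to allow this path to get started, and repeat the game. ∎

## 6. CONCLUSIONS

In the dynamic triangular potential model, the absence of foresight and the restriction to polynomial time together cost only a polylogarithmic factor. This requires no assumption on the distribution of the data, and in particular no stationarity. The choice of transition law matters: charging for series or for pairs permits such a guarantee, while uniform fragmentation and coagulation does not.

The result is theoretical, since the convex programs are far too large for direct use on market data. We have not optimised the exponent 10, and for $\omega\equiv1$ the best ratio lies between $\Omega(\log n)$ and $O(\log^{10}n)$. It also remains open whether a polylogarithmic ratio survives when each pair has its own flip probability.
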